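# Efficient Covariate Balancing for Causal Survival Effects under Weak Overlap: Exact Conditions on the Hazard Model and No Rate Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the hazard models for which a counterfactual survival probability can be estimated uniformly at the root-$n$ rate, and those for which it can be estimated efficiently, when treatment and censoring are unmodeled and the inverse at-risk probability is merely integrable. The rate is decided by how much pure noise the model can fit. Our balancing estimator requires neither a Donsker model nor a hazard estimate converging at the fourth-root rate. Matching lower bounds hold for all estimators.

## 1 Introduction and Related Work

In an observational survival study, some kinds of patients rarely receive the treatment of interest, and fewer still remain under follow-up. The probability of being treated and at risk is then close to zero on part of the population. One-step estimators of the counterfactual survival curve (e.g., Westling et al., 2023) estimate this probability and divide by it, which is difficult in exactly this situation.

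Pham et al. (2023) avoid the division by extending the augmented minimax linear estimator of Hirshberg and Wager (2021) to discrete-time survival data. They prove efficiency under *weak overlap*, meaning that the inverse at-risk probability has a finite mean. Besides a bound on the hazard error in the model norm, their theorem has two substantial hypotheses. The model's unit ball and its inverse-probability-weighted version must be Donsker. A hazard estimate must also converge faster than $n^{-1/4}$ under the covariate distribution. Under weak overlap this rate does not follow from the usual regression guarantees, which concern the distribution of the units at risk.

We remove the rate condition and replace the Donsker conditions by ones that are necessary and sufficient for uniform estimation. The main new ingredient is a *noise capacity* $\beta$. Root-$n$ estimation under weak overlap is possible exactly when $\beta<\infty$. The efficiency bound is attainable exactly when, in addition, the fat-shattering dimension at scale $\delta$ is $o(\delta^{-2})$. Both conditions follow from a finite uniform entropy integral, the distribution-free condition offered in the two papers above, and both hold for some non-Donsker models. The order of the fat-shattering dimension cannot decide the question. We give two models for which it agrees up to a factor $4/3$; one permits efficient estimation and the other does not even permit the root-$n$ rate.

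Other work relaxes nuisance conditions in different settings. Higher-order influence functions exploit Hölder smoothness under strong overlap (Robins et al., 2008; Liu et al., 2017). Gu et al. (2026) balance black-box classes for linear functionals, with a remainder governed by a squared critical radius. Mou et al. (2023) treat linear functionals without overlap in kernel models, and Mou et al. (2022) use fat-shattering in lower bounds with a known propensity. To our knowledge, no characterization of general models under weak overlap was available, even for a single time step.

Our proofs borrow offset Rademacher processes (Liang et al., 2015), random restrictions (Linial et al., 1993), multiscale residual fitting (Nemirovski, 2000), second-order corrections (Robins et al., 2008), and correlated perturbations of propensity and outcome (Robins et al., 2009). The noise capacity is in the spirit of work on sign embeddings and infratype (Elton, 1983; Talagrand, 1992). Mendelson (2011) relates fat-shattering to discrepancy. We use an entropy bound of Rudelson and Vershynin (2006), stated in Appendix A.1.

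Section 2 sets up the problem. Section 3 presents the estimator and the two main theorems, and Section 4 gives examples. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Survival data and the causal parameter

**Data structure.** We observe $n$ independent copies of $O=(X,A,\widetilde T,E)$: covariates, a binary treatment, a follow-up time in $\{1,2,\dots\}$, and an event indicator. Fix a treatment $a$ and a horizon $t$. For $u\le t$, let
$$R_u=\mathbf 1(A=a,\widetilde T\ge u),\qquad Y_u=\mathbf 1(\widetilde T=u,E=1),$$
$$p_u(x)=P(R_u=1\mid X=x),\qquad \lambda_u(x)=P(Y_u=1\mid R_u=1,X=x).$$
We write $p=p_t\le p_u$, $\xi_u=Y_u-\lambda_u(X)$ and $\nu_u=\lambda_u(1-\lambda_u)$.

**Identification.** Our parameter is
$$\psi=\mathbb E\,S(X),\qquad S=\prod_{u\le t}(1-\lambda_u).$$
It equals $P(T(a)>t)$ under consistency, unconfoundedness, conditionally independent censoring and positivity (Pham et al., 2023, Proposition 2.2).

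### 2.2 First-order approximation

The derivative of $S$ in $\lambda_u$ is $r_u=-\prod_{u'\ne u}(1-\lambda_{u'})$. The nonparametric efficient influence function and variance bound are
$$\phi=S-\psi+\sum_u\gamma_u^*\xi_u,\qquad \gamma_u^*=\frac{r_uR_u}{p_u},\qquad V=\operatorname{Var}S(X)+\sum_uV_u,$$
where $V_u=\mathbb E[r_u^2\nu_u/p_u]$.

### 2.3 Models and imbalance

A model is a normed space of measurable functions of $x$ with $\|f\|_\infty\le\|f\|$. To ensure measurability, we suppose its unit ball $\mathcal B$ has a countable subset that is dense for pointwise convergence.

Given finitely many points, we identify functions with their vectors of values and $\mathcal B$ with the closure of its set of vectors. Every vector in this closure comes from a function of norm at most 2. Products of vectors are coordinatewise, and inner products and $\ell_s$ norms are unnormalized. The *imbalance* of a vector $z$ is
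$$\|z\|_*=\max_{f\in\mathcal B}\langle z,f\rangle .$$
Throughout, $\varepsilon$ denotes a vector of independent random signs.

## 3 Approach

We are given bounded reference functions $\lambda_u^0$, which may be zero, and a bound $B$ on $\|\lambda_u-\lambda_u^0\|$. Balancing estimates linear functionals of the hazards. We therefore need an affine function of the hazards that is close to the survival average at the truth. A Taylor expansion at an accurate hazard estimate is one way to get it. We estimate it directly.

### 3.1 Estimating the linearization

Fix $\theta\in(0,1/2]$. Independently make each unit *auxiliary* with probability $\theta$, and let $H$ be the set of remaining units. Assign each auxiliary unit a uniformly random time $u\le t$, and retain only its $(X,R_u,R_uY_u)$.

The *design* consists of all $n$ covariates, these assignments, and the retained at-risk indicators. Given the design, the retained responses of the units at risk are independent Bernoulli variables with means $\lambda_u(X_i)$. The vector $\lambda_u$ lies in
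$$\Lambda_u=(\lambda_u^0+B\mathcal B)\cap[0,1]^n .$$

A *rule* maps these responses to an intercept $\hat c$, slopes $\hat\rho_u\in[-1,0]^H$ and variances $\hat\nu_u\in[0,1]^H$. With all vectors restricted to $H$, its loss is
$$\mathcal L=\frac1{\sqrt n}\Big|\sum_{i\in H}S(X_i)-\hat c-\sum_u\langle\hat\rho_u,\lambda_u\rangle\Big|+\frac1n\sum_u\big(\|\hat\rho_u-r_u\|_1+\|\hat\nu_u-\nu_u\|_1\big).\tag{1}$$
We use a rule minimizing the largest conditional expected loss over $\prod_u\Lambda_u$. This is a finite-dimensional convex problem, and it involves no treatment or censoring probabilities.

### 3.2 Estimating the Riesz representer

Let $J_u=\{i\in H:R_{iu}=1\}$. For fixed $\sigma>0$, set
$$\hat\gamma_u=\operatorname*{argmin}_{\operatorname{supp}\gamma\subset J_u}\ \|\gamma-\hat\rho_u\|_*^2+\sigma^2\|\gamma\|_2^2 .\tag{2}$$
This is the weight problem of Pham et al. for functions of the covariates. Its penalty is scaled as in Hirshberg and Wager (2021, Equation 8), on which their proof relies. Put
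$$\hat\Psi_H=\hat c+\sum_u\big\{\langle\hat\rho_u,\lambda_u^0\rangle+\langle\hat\gamma_u,Y_u-\lambda_u^0\rangle\big\}.$$
Our estimator takes $\theta=1/2$ and exchanges the roles of the two sets:
$$\hat\psi=(\hat\Psi_H+\hat\Psi_{H^c})/n .$$

### 3.3 Asymptotic Efficiency

We begin with correct specification. Nothing is assumed to converge.

**Assumption 3.1.** Each hazard has a version with $\|\lambda_u-\lambda_u^0\|\le B$.

The overlap condition is that of Pham et al.

**Assumption 3.2.** $\mathbb E[1/p(X)]<\infty$.

Next we limit the model's ability to fit noise. Call $\alpha\in[-1,1]^m$ *admissible* if, at some points $x_1,\dots,x_m$ (repeats allowed),
$$\mathbb E\min_{f\in\mathcal B}\|f-\varepsilon\alpha\|_2^2\le\tfrac12\|\alpha\|_2^2 .$$
The *noise capacity* $\beta$ is the supremum of $\|\alpha\|_2^2$ over all $m$ and all admissible $\alpha$.

**Assumption 3.3.** $\beta<\infty$.

The amplitudes $\alpha_i$ may differ. This matters because regions with different degrees of overlap probe the model at different scales, and their errors add.

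The last condition concerns one scale at a time. Let $d(\delta)$ be the largest $m$ such that $\mathcal B\supset[-\delta,\delta]^m$ at some $m$ points. This is the fat-shattering dimension of $\mathcal B$, and $\delta^2d(\delta)\le\beta$.

**Assumption 3.4.** $\delta^2d(\delta)\to0$ as $\delta\to0$.

**Theorem 3.5.** *Under Assumptions 3.1–3.3, for every $n$,*
$$\mathbb E|\hat\psi-\psi|\le C\sqrt{\mathbb E[1/p(X)]/n},\tag{3}$$
*where $C$ depends only on $t,B,\beta,\sigma$. If Assumption 3.4 also holds and the model is dense in $L_2(P_X)$, then*
$$\hat\psi-\psi=\frac1n\sum_{i=1}^n\phi(O_i)+o_p(n^{-1/2}).\tag{4}$$

Density ensures that the weights converge to $\gamma_u^*$ itself. Pham et al. use the corresponding property in their proof, when they place the Riesz representer in the tangent space.

Suppose an independent $[0,1]$-valued estimate is available that satisfies their conditions
$$\|\hat\lambda_u-\lambda_u\|_{L_2(P_X)}=o_p(n^{-1/4}),\qquad\|\hat\lambda_u-\lambda_u\|=O_p(1).\tag{5}$$
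The Taylor expansion at $\hat\lambda$ then has $\mathcal L=o_p(1)$, and the proof of (4) applies with $\lambda^0=\hat\lambda$. So their own estimator is also efficient with Assumptions 3.3–3.4 in place of the Donsker conditions, and it needs no knowledge of $B$.

To state the converse, let $\omega$ be a bounded function with $\omega(0+)=0$. Let $\mathcal P(\lambda^0,B,\omega)$ consist of the laws satisfying Assumption 3.1 and
$$\mathbb E[p^{-1}\mathbf 1(p\le\zeta)]\le\omega(\zeta)\quad\text{for all }\zeta>0 .$$
This is the uniform version of Assumption 3.2. We call $\psi$ *root-$n$ estimable* over $\mathcal P$ if some estimator makes $\sqrt n(\tilde\psi-\psi)$ uniformly tight. We call the bound *attainable* over $\mathcal P$ if, for every $M<\infty$,
$$\limsup_n\ \inf_{\tilde\psi}\ \sup_{P\in\mathcal P}\Big\{\mathbb E_P\min\big(n(\tilde\psi-\psi)^2,M\big)-V(P)\Big\}\le0 .$$

**Theorem 3.6.** *For every model and every horizon $t$:*

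*(a) $\psi$ is root-$n$ estimable over every $\mathcal P(\lambda^0,B,\omega)$ if and only if Assumption 3.3 holds.*

*(b) The bound is attainable over every $\mathcal P(\lambda^0,B,\omega)$ if and only if Assumptions 3.3 and 3.4 hold.*

*The impossibility statements persist when the estimator is given hazard estimates satisfying (5) uniformly.*

## 4 Examples

**Proposition 4.1.** *Assumptions 3.3 and 3.4 both hold if either*

1. *$\mathcal B$ has a finite uniform entropy integral, or*
2. *for each $k\ge0$, $\mathcal B$ lies within sup-distance $w_k$ of a space of dimension at most $k$, where $w_k$ is nonincreasing and $\sum_kw_k^2<\infty$.*

*Moreover, $\beta\le16$ if $\mathcal B$ lies in the unit ball of an RKHS whose kernel is bounded by 1.*

**A non-Donsker model.** Let $h_{jk}$ be the Haar functions on $[0,1)^D$, scaled to take values in $\{0,\pm1\}$, with the constant included at level $j=0$. For a small $c>0$, let
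$$\mathcal B=\Big\{\sum_{j,k}f_{jk}h_{jk}:\ |f_{jk}|\le c\,2^{-jD/2}(1+j)^{-s}\Big\},\qquad \tfrac12<s\le1 .$$
Truncating the series gives $w_k=O(k^{-1/2}\log^{-s}k)$, so Theorem 3.5 gives efficiency. For uniform $X$, the limiting Gaussian process has expected supremum of order $\sum_j(1+j)^{-s}=\infty$. Hence $\mathcal B$ is not Donsker.

**Fat-shattering does not decide.** Let the covariate space be a disjoint union of sets $G_j$ with $|G_j|=4^j$, $j\ge1$. Put $c_j=2^{-j}j^{-1/2}$ and consider the norms
$$\sum_j\max_{G_j}|f|/c_j\qquad\text{and}\qquad\sup_j\max_{G_j}|f|/c_j .$$
Let $j$ be the largest index with $c_j\ge\delta$. For both norms $4^j\le d(\delta)\le\frac43\,4^j$, so Assumption 3.4 holds. The first ball lies in the unit ball of $\ell_2$, so $\beta\le16$ and efficient estimation is possible. The second has $\beta\ge\sum_j4^jc_j^2=\infty$, so uniform root-$n$ estimation is impossible.

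## 5 Conclusion

Under weak overlap, the noise capacity determines whether treatment and censoring can go unmodeled without losing the root-$n$ rate. The nonlinearity of the survival probability adds no condition, since the characterization is the same for every fixed horizon.

The results have two limits. The rule in Section 3.1 requires a bound $B$ and solves a convex problem of exponential size; we do not give a fast algorithm. Also, our conditions are distribution-free and their necessity concerns uniform estimation. At one particular law, a model that violates them may still satisfy the Donsker conditions.

## References

Elton, J. (1983). Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.* 279.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49. arXiv:1712.00038.

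Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Linial, N., Mansour, Y. and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *J. ACM* 40.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Mendelson, S. (2011). Discrepancy, chaining and subgaussian processes. *Ann. Probab.* 39.

Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap. arXiv:2301.06240.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals. arXiv:2209.13075.

Nemirovski, A. (2000). *Topics in Non-parametric Statistics*. Saint-Flour lecture notes, Springer.

Pham, K., Hirshberg, D. A., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2023). A stable and efficient covariate-balancing estimator for causal survival effects. arXiv:2310.02278.

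Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3.

Rudelson, M. and Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. Math.* 164. arXiv:math/0404192.

Talagrand, M. (1992). Type, infratype and the Elton–Pajor theorem. *Invent. Math.* 107.

Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2023). Inference for treatment-specific survival curves using machine learning. *J. Amer. Statist. Assoc.*

## A Proof of Theorem 3.5

Constants $C$ depend only on $t,B,\beta,\sigma,\theta$. For an index set $J$, define
$$\Xi_J(v)=\min_{\operatorname{supp}w\subset J}\{\|v-w\|_*+\|w\|_2\}=\max\{\langle v,f\rangle:f\in\mathcal B,\ \|f\mathbf 1_J\|_2\le1\}.$$
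The equality is convex duality. This is a seminorm in $v$, and it decreases as $J$ grows. We use the decomposition
$$\hat\Psi_H-\sum_HS=\Big\{\hat c+\sum_u\langle\hat\rho_u,\lambda_u\rangle-\sum_HS\Big\}+\sum_u\langle\hat\gamma_u-\hat\rho_u,\lambda_u-\lambda_u^0\rangle+\sum_u\langle\hat\gamma_u,\xi_u\rangle.\tag{6}$$
Lemma A.2 below controls the braces. For the other terms, fix $u$ and drop it from subscripts, except in $p_u$.

**Step 1.** Given the design and the auxiliary responses, the $R_i$, $i\in H$, are independent Bernoulli$(p_u(X_i))$. Put $\gamma^\circ=\hat\rho R/p_u$. Lemma A.1(a) with $b=\hat\rho/p_u$ gives
$$\mathbb E\,\Xi_J(\hat\rho)\le\mathbb E\,\Xi_J(\gamma^\circ-\hat\rho)+\mathbb E\|\gamma^\circ\|_2\le C\sqrt{n\,\mathbb E[1/p]} .$$
By (2), $\|\hat\gamma-\hat\rho\|_*+\|\hat\gamma\|_2\le C\,\Xi_J(\hat\rho)$. The imbalance term in (6) is at most $B\|\hat\gamma-\hat\rho\|_*$. Given also $J$, the noise term is centered with standard deviation at most $\|\hat\gamma\|_2$. This proves (3).

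**Step 2.** Now add Assumption 3.4. Split $b$ according to whether $p_u>\zeta$, and apply parts (b) and (a) of Lemma A.1 to the two pieces:
$$\mathbb E\,\Xi_J(\gamma^\circ-\hat\rho)\le e_n\sqrt n/\zeta+C\sqrt{n\,\omega(\zeta)} .$$
Also $\mathbb E\|\gamma^\circ-\gamma^*\|_2^2\le\mathbb E\|\hat\rho-r\|_1/\zeta+n\,\omega(\zeta)$, and $\mathbb E\|\hat\rho-r\|_1=o(n)$ by Lemma A.2. Letting $n\to\infty$ and then $\zeta\to0$, we obtain $\tilde\gamma$ supported on $J$ with
$$\|\tilde\gamma-\hat\rho\|_*+\|\tilde\gamma-\gamma^*\|_2=o_p(\sqrt n),\tag{7}$$
uniformly over $\mathcal P(\lambda^0,B,\omega)$.

**Step 3.** Compare $\hat\gamma$ with $\tilde\gamma$ in (2). This shows that $\|\hat\gamma\|_2$ and $\|\hat\gamma-\hat\rho\|_*$ are $O_p(\sqrt n)$, and that
$$\|\hat\gamma-\hat\rho\|_*^2+\sigma^2\|\hat\gamma-\gamma^*\|_2^2\le-2\sigma^2\langle\hat\gamma-\gamma^*,\gamma^*\rangle+o_p(n).$$
For any fixed $h$ of finite norm,
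$$\langle\hat\gamma-\gamma^*,Rh\rangle=\langle\hat\gamma-\tilde\gamma,h\rangle+\langle\tilde\gamma-\gamma^*,h\rangle=o_p(n).$$
By truncation and density, $Rh$ can be chosen arbitrarily close to $\gamma^*$ in $L_2(P)$. Cauchy–Schwarz then gives $\langle\hat\gamma-\gamma^*,\gamma^*\rangle=o_p(n)$.

Hence $\|\hat\gamma-\hat\rho\|_*$ and $\|\hat\gamma-\gamma^*\|_2$ are $o_p(\sqrt n)$. So (6) equals $\sum_u\langle\gamma_u^*,\xi_u\rangle+o_p(\sqrt n)$. Adding the corresponding expression for $H^c$ proves (4). ∎

It remains to state and prove the lemmas.

**Lemma A.1.** *Let $\beta<\infty$. Fix at most $n$ points and a vector $b$. Let $D_i$ be independent Bernoulli$(q_i)$ with $q_i>0$, and let $J=\{i:D_i=1\}$.*

*(a) $\mathbb E\,\Xi_J(b(D-q))\le C(\sum_iq_ib_i^2)^{1/2}$.*

*(b) Under Assumption 3.4, $\mathbb E\,\Xi_J(b(D-q))\le e_n\sqrt n\,\|b\|_\infty$, where $e_n\to0$ depends only on $\mathcal B$.*

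**Lemma A.2.** *Under Assumptions 3.1–3.3, $\mathbb E\mathcal L\le C\sqrt{\mathbb E[1/p]}$. If Assumption 3.4 also holds, $\mathbb E\mathcal L\to0$ uniformly over $\mathcal P(\lambda^0,B,\omega)$.*

**Lemma A.3.** *Let $F(\varepsilon)$ take values in a symmetric convex set $\mathcal K\subset\mathbb R^m$, with $\mathbb E\|F\|_2^2\le s^2$. Put $\alpha_i=\mathbb E\,\varepsilon_iF_i$. For each $\delta\in(0,1]$ there are an index set $I$ and a $\mathcal K$-valued function $G(\varepsilon_I)$ such that*
$$\|\alpha_I\|_2^2\ge\frac{\delta\|\alpha\|_2^4}{4s^2},\qquad\mathbb E\sum_{i\in I}(G_i-\varepsilon_i\alpha_i)^2\le\delta\|\alpha_I\|_2^2 .$$

### A.1 Lemma Proofs

We use the following consequence of Rudelson and Vershynin (2006, inequality (1.4)). For $s<1/2$, a class bounded by 1 on at most $n$ points has a sup-norm $s$-net of log-cardinality at most
$$Cv\log^2\!\big(2n/(vs)\big).\tag{8}$$
Here $v$ is the largest size of a set that the class shatters with gap $cs$, the constants are absolute, and the bound is 0 when $v=0$.

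If $\mathcal B$ shatters $m$ points with gap $2\delta$, then half-differences show that $\|z\|_*\ge\delta\|z\|_1$ there, so $m\le d(\delta)$. Clipping a class cannot increase $v$.

**Proof of Lemma A.3.** Replace $F$ by $\{F(\varepsilon)-F(-\varepsilon)\}/2$. This preserves the hypotheses and $\alpha$, and makes $\mathbb EF=0$. Put each index in $I$ independently with probability $\tau=\delta\|\alpha\|_2^2/(2s^2)\le1/2$, and let $G=\mathbb E[F\mid\varepsilon_I]$. In terms of Fourier–Walsh coefficients,
$$\mathbb E_I\mathbb E_\varepsilon\sum_{i\in I}(G_i-\varepsilon_i\alpha_i)^2=\sum_i\sum_{W\ne\emptyset,\{i\}}\tau^{|W\cup\{i\}|}\widehat F_i(W)^2\le\tau^2s^2 .$$
So for some $I$,
$$\|\alpha_I\|_2^2-\delta^{-1}\mathbb E\sum_{i\in I}(G_i-\varepsilon_i\alpha_i)^2\ge\tau\|\alpha\|_2^2-\tau^2s^2/\delta=\frac{\delta\|\alpha\|_2^4}{4s^2}.$$
Both claims follow. ∎

**Proof of Lemma A.1(a).** We may replace $\beta$ by $\max(\beta,1)$.

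*An offset bound.* For any vector $b$ and any $\eta>0$,
$$\mathbb E\max_{f\in\mathcal B}\{\langle\varepsilon b,f\rangle-\eta\|f\|_2^2\}\le2\big(\beta\|b\|_2^4/\eta\big)^{1/3}.\tag{9}$$
To see this, apply Lemma A.3 with $\delta=1/2$ to the maximizer $F$, taking $s^2=\mathbb E\|F\|_2^2$. The vector $\alpha_I$ is admissible, so $\|\alpha\|_2^4\le8\beta s^2$. The left side of (9) is $\langle b,\alpha\rangle-\eta s^2\le c\sqrt s-\eta s^2$, where $c=(8\beta)^{1/4}\|b\|_2$. This is at most $c^{4/3}\eta^{-1/3}$.

*One transfer.* Fix $v\ne0$ and put $N^2=\sum_iv_i^2/q_i$. Let $f^*\in\mathcal B$ maximize
$$\langle v-vD/q,f\rangle-\eta\sum_i(D_i+q_i)f_i^2 .$$
Set $e=2\eta Df^*$, $y=2\eta qf^*$ and $z=v-vD/q-e-y$. First-order optimality gives $\|z\|_*=\langle z,f^*\rangle$. The maximum therefore equals
$$\|z\|_*+\frac1{4\eta}\Big(\|e\|_2^2+\sum_iy_i^2/q_i\Big).$$

Let $D'$ be an independent copy of $D$. By Jensen's inequality, the expected maximum is at most
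$$\mathbb E\max_f\Big\{\langle v(D'-D)/q,f\rangle-\eta\sum_i(D_i+D_i')f_i^2\Big\}.$$
Given $I=\{i:D_i\ne D_i'\}$, the differences on $I$ are independent signs. Moreover $D+D'\ge\mathbf 1_I$ and $\mathbb E\sum_Iv_i^2/q_i^2\le2N^2$. So (9) bounds the expectation by $4(\beta N^4/\eta)^{1/3}$.

Take $\eta=N/(512\sqrt\beta)$ and $w=vD/q+e$. Then $v=w+y+z$, with $w$ supported on $J$, and
$$\mathbb E\|z\|_*\le32\sqrt\beta N,\qquad\mathbb E\|w\|_2\le\tfrac32N,\qquad\mathbb E\sum_iy_i^2/q_i\le N^2/4 .\tag{10}$$

*Iteration.* For $j\ge1$, draw independent sets $J^{(j)}$ with inclusion probabilities $2^{-j}q_i$. Their union has inclusion probabilities at most $q_i$, so it can be coupled to lie in $J$. Start from $y^{(0)}=v=bq$. At stage $j$, apply (10) to $y^{(j-1)}$ and $J^{(j)}$, obtaining $w^{(j)},y^{(j)},z^{(j)}$.

Put $N_j^2=\sum_i(y_i^{(j)})^2/q_i$. The factor $2^j$ appears on both sides of the last inequality in (10), so $\mathbb EN_j^2\le4^{-j}N_0^2$. Thus $y^{(j)}\to0$ in mean, and
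$$\mathbb E\,\Xi_J(v)\le\sum_j\mathbb E\big(\|z^{(j)}\|_*+\|w^{(j)}\|_2\big)\le C\sum_j2^{j/2}2^{-(j-1)}N_0\le CN_0 .$$
Finally, $\mathbb E\,\Xi_J(bD)\le\mathbb E\|bD\|_2\le N_0$, and $N_0^2=\sum_iq_ib_i^2$. ∎

**Proof of Lemma A.1(b).** Assume $\|b\|_\infty\le1$. Symmetrize as above and use the dual form of $\Xi_J$. With $I_+=\{i\in I:\varepsilon_i=1\}$, it suffices to show, uniformly in the points, $I$ and $b$, that
$$\frac1n\mathbb E\max\Big\{\sum_I\varepsilon_ib_ig_i:\ g\in\sqrt n\,\mathcal B,\ \sum_{I_+}g_i^2\le n\Big\}\to0 .$$
Let $\mathcal G_K$ be the class $\sqrt n\,\mathcal B/K$ clipped to $[-1,1]$. By (8), it has an $s$-net of log-cardinality at most
$$C_s\,n\,\{d(cKs/\sqrt n)/n\}^{3/4}.\tag{11}$$
For fixed $K$ and $s$, this is $o(n)$ by Assumption 3.4. The maximal inequality for finite classes shows that $g$ clipped at $\pm K$ contributes at most $Ks+o(1)$.

For the excess, take $K=2^{k_0}$. For each $k\ge k_0$, threshold the absolute values in a $1/8$-net of $\mathcal G_{2^k}$ at $3/4$. This gives a family $\mathcal W_k$ of subsets of $I$ such that every $g$ has some $W_k\in\mathcal W_k$ with
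$$\{|g|>2^k\}\subset W_k\subset\{|g|>2^{k-1}\}.$$
Let $Z_k=\max_{W\in\mathcal W_k}(|W|-4|W\cap I_+|)$. Since $(e^{1/2}+e^{-3/2})/2<1$, we have $\mathbb Ee^{Z_k/2}\le|\mathcal W_k|$. By (11) and $d(\delta)\le\beta\delta^{-2}$, it follows that $\mathbb EZ_k\le Cn2^{-3k/2}$. For every feasible $g$,
$$\sum_I|g_i|\mathbf 1(|g_i|>K)\le\sum_{k\ge k_0}2^{k+1}|W_k|\le32\sum_{I_+}|g_i|\mathbf 1(|g_i|>K/2)+\sum_{k\ge k_0}2^{k+1}Z_k .$$
The excess therefore contributes at most $64/K+CK^{-1/2}$. Let $n\to\infty$, then $s\to0$, then $K\to\infty$. ∎

**Proof of Lemma A.2.** We construct a competing rule that uses the true functions $p_u$. We bound its conditional risk uniformly over $\lambda\in\prod_u\Lambda_u$. The minimax rule, which does not use $p_u$, does at least as well on every design.

*Labels.* Let $q(x)=2^{-k}$, where $2^{-k}\le p(x)<2^{1-k}$, and call $k$ the *stratum* of $x$. Put $q_i=q(X_i)$ and $b_i=3t(1-\theta)/(\theta q_i)$. Using extra randomization, label units as follows.

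- A unit in $H$ receives label $0$ with probability $1/b_i$.
- An auxiliary unit assigned to time $u$ with $R_{iu}=1$ receives one of the labels $u1,u2,u3$, each with probability $q_i/(3p_u(X_i))$.

Given only the covariates, each of the $3t+1$ labels has probability $\theta q_i/(3t)$. So, given the covariates and the set of labeled units, the labels are independent and uniform. Write $I_l$ for the set of units with label $l$, and $M_k$ for the number of labeled units in stratum $k$.

*A fit within one stratum.* Restrict all vectors to the $M=M_k\ge1$ labeled units of one stratum. Put $\ell=\log(3M)$ and $\mathcal K=2B\mathcal B\cap[-1,1]^M$. By (8), $\mathcal K$ and each $\Lambda_u$ have sup-norm $\delta$-nets of log-cardinality at most $C\ell^2/\delta^2$ whenever $1/(8M)\le\delta\le1$. We form two kinds of families, neither depending on the labels.

- For dyadic $\tau\in[M^{-1/4}/2,1]$, threshold a $\tau/4$-net of $\mathcal K$ at $3\tau/4$. This gives $\mathcal W_\tau$ such that every $h\in\mathcal K$ has some $W\in\mathcal W_\tau$ with $\{h>\tau\}\subset W\subset\{h>\tau/2\}$.
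- For $\delta=M^{-3/8}$, let $\Phi$ consist of all products $hh'\prod_{j\ne u,u'}(1-f_j)$ with $u<u'$, where $h,h'$ and $f_j$ range over $\delta$-nets of $\mathcal K$ and $\Lambda_j$.

With the convention $0/0=0$, define
$$\mathsf d(\varphi)=\max_l\frac{|\sum_{I_l}\varphi_i-\sum_i\varphi_i/(3t+1)|}{\|\varphi\|_2},\qquad U=1+\max_{\tau,\,W\in\mathcal W_\tau}\tau\,\mathsf d(\mathbf 1_W)+\max_{\varphi\in\Phi}\delta\,\mathsf d(\varphi),$$
$$\mathcal T_u(v)=\max_{\tau,\,W\in\mathcal W_\tau}\tau|W|^{-1/2}\Big|\sum_{W\cap I_{u1}}v_i\Big|,\qquad T=\max_u\mathcal T_u(\xi_u).$$
Hoeffding's inequality and a union bound give $\mathbb EU^s\le C_s\ell^s$ over the labels. They also give $\mathbb E_\lambda T^s\le C_s\ell^s$ for every labeling and every $\lambda$.

On this stratum, let $\hat\lambda_u$ minimize $\mathcal T_u(Y_u-f)$ over $f\in\Lambda_u$. Then $\Delta_u=\lambda_u-\hat\lambda_u\in\mathcal K$ and $\mathcal T_u(\Delta_u)\le2T$. The set $W\in\mathcal W_\tau$ associated with $\Delta_u$ or $-\Delta_u$ satisfies
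$$\frac{|W|}{3t+1}-\frac{U\sqrt{|W|}}\tau\le|W\cap I_{u1}|\le\frac{4T\sqrt{|W|}}{\tau^2}.$$
Hence $\#\{|\Delta_u|>\tau\}\le C(T+U)^2\tau^{-4}$. Summing over levels, $G=1+\max_u\|\Delta_u\|_4$ satisfies
$$G^4\le C\ell\,(T+U)^2.\tag{12}$$

We also need to move products between labels. Let $g=\prod_{j\ne u,u'}(1-f_j)$ with $f_j\in\Lambda_j$, and let $h,h'\in\mathcal K$. Then
$$\Big|\sum_{I_l}ghh'-\sum_{I_{l'}}ghh'\Big|\le CUM^{3/8}\,\Gamma,\qquad\Gamma=(1+\|h\|_4)(1+\|h'\|_4).\tag{13}$$
Indeed, some $\varphi\in\Phi$ satisfies $|ghh'-\varphi|\le C\delta(|h|+|h'|+\delta)$ coordinatewise. Hölder's inequality gives $\|ghh'-\varphi\|_1\le CM^{3/8}\Gamma$ and $\|\varphi\|_2\le C\Gamma$. Now use $\mathsf d(\varphi)\le U/\delta$.

*The quadratic terms.* Paste the fits together across strata. Write $U_k,G_k,\mathcal K_k$ for the objects of stratum $k$, and put $s_k=2^kM_k^{3/8}$. Sums over $k$ run over nonempty strata. Expanding $S$ at $\hat\lambda$ gives
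$$S=\hat S+\sum_u\hat r_u\Delta_u+\sum_{u<u'}g_{uu'}\Delta_u\Delta_{u'}+O\Big(\sum_u|\Delta_u|^3\Big),\qquad g_{uu'}=\prod_{j\ne u,u'}(1-\hat\lambda_j).$$
Summed over $I_0$ with weights $b$, the cubic term is at most $C\sum_k2^kM_k^{1/4}G_k^3$.

Fix $u<u'$ and write $g=g_{uu'}$. We estimate $Q=\sum_{I_0}bg\Delta_u\Delta_{u'}$. Consider the computable vector
$$v=bg\,(Y_u-\hat\lambda_u)\mathbf 1_{I_{u2}}=bg\,\xi_u\mathbf 1_{I_{u2}}+bg\,\Delta_u\mathbf 1_{I_{u2}} .$$
Condition on the labels and the fits. Inequality (13), and a variance bound for the noise using $\|\Delta_{u'}\|_2\le M_k^{1/4}G_k$ in stratum $k$, give
$$\mathbb E_\lambda|Q-\langle v,\Delta_{u'}\rangle|\le C\sum_ks_kU_kG_k^2 .$$

Let $[y]_k=\max_{h\in\mathcal K_k}|\langle y,h\rangle|/(1+\|h\|_4)$, computed within stratum $k$. Among decompositions $v=w+y+z$ on the labeled units, with $w$ supported on $I_{u'3}$, choose one minimizing
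$$\mathcal C=\|w\|_2+\|z\|_*+\sum_k[y]_k^2/s_k .$$
Define $\hat Q=\langle w,Y_{u'}-\hat\lambda_{u'}\rangle+\langle z,\lambda^0_{u'}-\hat\lambda_{u'}\rangle$. Then
$$\langle v,\Delta_{u'}\rangle-\hat Q=-\langle w,\xi_{u'}\rangle+\langle z,\lambda_{u'}-\lambda^0_{u'}\rangle+\langle y,\Delta_{u'}\rangle .$$
The responses on $I_{u'3}$ are independent of $w$, and $[y]_kG_k\le[y]_k^2/s_k+s_kG_k^2$. So the mean absolute value of this difference is at most $C\,\mathbb E_\lambda\mathcal C+\sum_ks_kG_k^2$.

To bound $\mathcal C$, decompose the noise part of $v$ optimally for $\Xi_{I_{u'3}}$. For the other part take $w=bg\Delta_u\mathbf 1_{I_{u'3}}$ and $y=bg\Delta_u(\mathbf 1_{I_{u2}}-\mathbf 1_{I_{u'3}})$. By (13), $[y]_k\le Cs_kU_kG_k$. Therefore
$$\mathcal C\le\Xi_{I_{u'3}}(bg\,\xi_u\mathbf 1_{I_{u2}})+C\sum_ks_kU_k^2G_k^2 .$$
A centered variable in $[-1,1]$ is a conditional mean of a random sign. By Jensen's inequality, the expectation of the first term is thus at most
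$$Z_{uu'}=\mathbb E_\varepsilon\,\Xi_{I_{u'3}}\big(b\varepsilon(\mathbf 1_{I_{u'3}}-\mathbf 1_{I_{u2}})\big),$$
which does not involve $\lambda$.

*The rule.* Form the intercept, slopes and variances
$$\sum_{I_0}b\Big(\hat S-\sum_u\hat r_u\hat\lambda_u\Big)+\sum_{u<u'}\hat Q_{uu'},\qquad b\,\hat r_u\mathbf 1_{I_0},\qquad b\,\hat\lambda_u(1-\hat\lambda_u)\mathbf 1_{I_0},$$
and average them over the extra randomization. For $i\in H$, the variable $b_i\mathbf 1(i\in I_0)$ has mean one. So the averages have the required ranges, and $\sum_{I_0}bS$ averages to $\sum_HS$. By Jensen's inequality it suffices to bound the errors before averaging.

Given the labels, the expected linearization error is at most
$$C\sum_{u<u'}Z_{uu'}+C\sum_ks_kU_k^2\sup_\lambda\mathbb E_\lambda G_k^3 .\tag{14}$$

For $Z_{uu'}$, condition on $I=I_{u2}\cup I_{u'3}$ and on $\varepsilon$, and apply Lemma A.1 with selection probability $1/2$. We have
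$$\mathbb E\sum_Ib_i^2\mathbf 1(p(X_i)\le\zeta)\le Cn\,\mathbb E[p^{-1}\mathbf 1(p\le\zeta)].$$
Part (a) gives $\mathbb EZ_{uu'}\le C\sqrt{n\,\mathbb E[1/p]}$. Under Assumption 3.4, splitting as in Step 2 gives $\mathbb EZ_{uu'}=o(\sqrt n)$ uniformly.

*Summing over strata.* Put $\kappa_k^2=2^kP(q(X)=2^{-k})$ and $m_k=n4^{-k}\kappa_k^2$. Then $\mathbb EM_k\le m_k$ and $\kappa_k^2\le2\,\mathbb E[p^{-1}\mathbf 1(p\le2^{1-k})]$. By (12) and the moment bounds, the second sum in (14) has expectation at most
$$C\sum_k2^k\,\mathbb EM_k^{2/5}\le C\sum_k2^k\min(m_k,m_k^{2/5})=C\sqrt n\sum_k\kappa_k\min(m_k^{1/2},m_k^{-1/10}).$$
For $j\in\mathbb Z$, group the indices $k$ with $4^j\le m_k<4^{j+1}$. In this group $2^{j+k}\le\sqrt n\,\kappa_k<2^{j+k+1}$, so the sum of the $\kappa_k$ is at most four times their maximum $\bar\kappa_j$. The display is therefore at most
$$C\sqrt n\sum_j2^{-|j|/5}\bar\kappa_j\le C\sqrt{n\,\mathbb E[1/p]} .$$
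For fixed $j$,
$$\bar\kappa_j\le\sup_k\min\big\{2^{j+k+1}/\sqrt n,\ \sqrt{2\omega(2^{1-k})}\big\}\to0 .$$
By dominated convergence, the sum is also $o(\sqrt n)$ uniformly.

Finally, the second term of (1) never exceeds $2t$. Since $\|\Delta_u\|_1\le M_k^{3/4}G_k$ in stratum $k$, its worst-case conditional mean has expectation at most
$$\frac Cn\sum_k2^km_k^{4/5}=Cn^{-1/5}\sum_k2^{-3k/5}\kappa_k^{8/5},$$
which tends to zero uniformly. ∎

## B Proof of Theorem 3.6

### B.1 Sufficiency

Part (a) follows from (3). For (b), fix $\theta$, $L\ge2$, and $K$ with $\omega(K^{-1/2})\le L^{-2}$. Write $n'=|H|$ and
$$\Pi(\gamma)=\frac{\|\gamma-\hat\rho_u\|_*}{\sqrt{n'}}+\frac1{n'}\sum_H(\gamma_i^2-K)_+,\qquad\mathcal V(\gamma)=\frac1{n'}\sum_H\nu_u(X_i)\gamma_i^2 .$$
Define $\hat{\mathcal V}$ in the same way with $\hat\nu_u$. In place of (2), let $\hat\gamma_u$ minimize $\hat{\mathcal V}+L\Pi$ over weights supported on $J_u$. Estimate $\psi$ by $\hat\Psi_H/n'$. All $o_p$ terms below are uniform over $\mathcal P$.

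For every $\gamma$,
$$|\hat{\mathcal V}(\gamma)-\mathcal V(\gamma)|\le\Pi(\gamma)+K\|\hat\nu_u-\nu_u\|_1/n',$$
and the last term is $o_p(1)$ by Lemma A.2. The variables $\gamma_u^{*2}$ are uniformly integrable over $\mathcal P$. So (7) and the weak law give $\mathcal V(\tilde\gamma)=V_u+o_p(1)$ and $\Pi(\tilde\gamma)\le L^{-2}+o_p(1)$. Optimality now yields
$$\mathcal V(\hat\gamma_u)+(L-1)\Pi(\hat\gamma_u)\le V_u+2/L+o_p(1).$$
The imbalance terms in (6), divided by $\sqrt{n'}$, are thus at most $O(1/L)+o_p(1)$.

Multiply the $u$th noise term by $\mathbf 1\{\mathcal V(\hat\gamma_u)\le V_u+3/L\}$, which equals one with probability tending to one. Given the design, the auxiliary responses, and the histories in $H$ through the indicators $R_{iu}$, this term is centered and all earlier terms are known. The truncated terms are therefore orthogonal to each other and to $\sum_H(S-\psi)$. After division by $\sqrt{n'}$, the sum of all these terms has second moment at most $V+3t/L$.

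The loss $\min(x^2,M)$ is bounded and Lipschitz, $V$ is bounded over $\mathcal P$, and $n'/n\to1-\theta$. The limiting excess risk is therefore at most $O(\theta+1/L)$, which can be made arbitrarily small. ∎

### B.2 Necessity

Take $\lambda_1^0=1/2$ and $\lambda_u=\lambda_u^0=0$ for $2\le u\le t$. There is no censoring up to time $t$, and outcomes under the other treatment have a fixed law.

**Step 1: a testing bound.** Suppose we have distinct points $x_0,\dots,x_m$ and amplitudes $\alpha\in(0,1/6]^m$ with $L=\|\alpha\|_2^2\ge1$. Suppose also that we have functions $g_\varepsilon$ with $g_\varepsilon(x_0)=0$ and $|g_\varepsilon(x_j)|\le1/4$. Put
$$\mathcal E=\mathbb E\sum_{j\ge1}\big\{g_\varepsilon(x_j)-\alpha_j(\varepsilon_j-\tfrac12)\big\}^2,\qquad\tau=\frac1{100\sqrt L}.$$
Choose $\kappa$ and $n$ so that $\mu_j=\kappa\alpha_j$ and $\pi_j=\tau/(n\mu_j)$ satisfy $\sum_j\mu_j\le1$ and $\pi_j\le1/2$.

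Give $x_j$ mass $\mu_j$ and propensity $\pi_j(1+\varepsilon_j/2)$. Give $x_0$ the remaining mass and propensity $1/2$. We compare three mixtures over $\varepsilon$, in which $\lambda_1(x_j)-1/2$ is respectively

- $0$ (the null mixture),
- $\alpha_j(\varepsilon_j-1/2)$ (the ideal mixture),
- $g_\varepsilon(x_j)$ (the actual mixture).

In all three, $\lambda_1(x_0)=1/2$ and the pairs $(X_i,A_i)$ have the same joint law. Given these pairs, the $\varepsilon_j$ are independent. The Kullback–Leibler divergence of the ideal mixture from the null is thus a sum of expected contributions from the points $x_j$.

Let $N_j$ and $N_j'$ count the treated and untreated units at $x_j$. If $N_j\ge2$, convexity bounds the contribution by $9N_j\alpha_j^2$, and
$$\mathbb E[N_j\mathbf 1(N_j\ge2)]\le\mathbb E[N_j(N_j-1)]\le\tfrac94\tau^2 .$$
If $N_j=1$, the posterior odds of $\varepsilon_j=1$ are
$$3\Big(\frac{1-3\pi_j/2}{1-\pi_j/2}\Big)^{N_j'} .$$
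The posterior mean of $\varepsilon_j-1/2$ is then at most $2\pi_jN_j'$ in absolute value. The contribution is at most $16\alpha_j^2\pi_j^2N_j'^2$, and
$$\pi_j^2\,\mathbb E[N_jN_j'^2]\le\tfrac32\tau(\tau^2+\tau\pi_j)\le\tfrac94\tau^2 .$$
The total divergence is at most $57\tau^2L$, so the total variation distance is below $0.06$ by Pinsker's inequality. Conditioning on $\varepsilon$ shows that the divergence of the actual mixture from the ideal one is at most $8\tau\mathcal E$.

Call $\varepsilon$ *good* if $\|g_\varepsilon-\alpha(\varepsilon-\frac12)\|_2\le1/8$ and $|\sum_j\varepsilon_j\alpha_j^2|\le L/8$. For good $\varepsilon$, the actual law has
$$\psi-\tfrac12=-\kappa\langle\alpha,g_\varepsilon\rangle\ge\kappa L/4,$$
whereas every null law has $\psi=1/2$. Suppose $\mathcal E\to0$ and $\|\alpha\|_\infty\to0$. Then $\varepsilon$ is good with probability tending to one. Eventually, every estimator therefore satisfies
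$$P\big(|\tilde\psi-\psi|\ge\kappa L/8\big)\ge0.4\tag{15}$$
under some null law or some actual law with good $\varepsilon$.

**Step 2: Assumption 3.3 fails.** Fix a large $L$, put $\delta=L^{-2}$, and fix any point $x_0$. Take an admissible $\alpha^0$ with $s=\|\alpha^0\|_2\ge8$ as large as we wish. Let $F(\varepsilon)$ be the projection of $\varepsilon\alpha^0$ onto $\mathcal B$. Then $\|F\|_2\le s$ and $\mathbb E\langle F,\varepsilon\alpha^0\rangle\ge s^2/4$.

Extend each $F(\varepsilon)$ within $\mathcal B$ to a value $F_0(\varepsilon)$ at $x_0$, and let $\varepsilon^*$ maximize $|F_0|$. Put
$$F'=\tfrac12\Big\{F-\frac{F_0}{F_0(\varepsilon^*)}F(\varepsilon^*)\Big\},$$
with $0/0=0$. Then $F'\in\mathcal B$ vanishes at $x_0$, $\|F'\|_2\le s$, and
$$\mathbb E\langle F',\varepsilon\alpha^0\rangle\ge(s^2/4-s)/2\ge s^2/16 .$$
Apply Lemma A.3 to $F'$, within the elements of $\mathcal B$ vanishing at $x_0$. After relabeling signs, we obtain positive amplitudes $\alpha$ with $\|\alpha\|_2^2\ge c\delta s^2$, and a function $G(\varepsilon)$ with $\mathbb E\|G-\varepsilon\alpha\|_2^2\le\delta\|\alpha\|_2^2$.

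Indices whose point is repeated or equals $x_0$ incur an error of at least half their share of $\|\alpha\|_2^2$. That share is therefore at most a fraction $2\delta$. Discard these indices and average $G$ over their signs. The points are now distinct, and the relative squared error is at most $2\delta$.

Choose $\varepsilon'$ whose error is at most the mean. Negating $\varepsilon'$ and $G(\varepsilon')$ if necessary, the set $I=\{j:\varepsilon'_j=1\}$ carries at least half of $\|\alpha\|_2^2$. On $I$, the function
$$g_\varepsilon=\mathbb E[G\mid\varepsilon_I]-G(\varepsilon')/2$$
approximates $\alpha(\varepsilon-\frac12)$ with mean squared error at most $9\delta\|\alpha_I\|_2^2$. Multiply $g_\varepsilon$ and $\alpha_I$ by $\sqrt L/\|\alpha_I\|_2$, which is at most $L^{-2}$ for large $s$. This gives the input to Step 1, with
$$\mathcal E\le9/L,\qquad\|\alpha\|_\infty\le L^{-2},\qquad\|g_\varepsilon\|\le3L^{-2}.$$

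Take $\kappa^2=\tau/(nL^{5/4})$, with $n\ge L$ large enough to meet the constraints on $\mu_j$ and $\pi_j$. Let $L\to\infty$ along a sequence. Then $\sqrt n\,\kappa L=L^{1/8}/10\to\infty$.

We check the overlap. We have $p(x_0)\ge1/4$ and $p(x_j)\ge\pi_j/8$, so
$$\mathbb E[p^{-1}\mathbf 1(X\ne x_0)]\le8\sum_j\mu_j/\pi_j=8L^{-1/4}.$$
Each $L$ contributes finitely many finitely supported laws. All these laws therefore lie in a single class $\mathcal P(\lambda^0,1,\omega)$, over which $V$ is bounded. By (15), $\psi$ is not root-$n$ estimable there, and the bound is not attainable.

For good $\varepsilon$, $\|g_\varepsilon\|^2_{L_2(P_X)}\le C\kappa\|\alpha\|_\infty L=o(n^{-1/2})$. So $\hat\lambda=\lambda^0$ satisfies (5).

**Step 3: Assumption 3.4 fails.** For some $c>0$ and a sequence $\delta\to0$, $\mathcal B$ contains $[-\delta,\delta]^{m+1}$ with $m=\lceil c\delta^{-2}\rceil$. Fix $L$ and take $\alpha_j=\sqrt{L/m}$. We can choose $g_\varepsilon$ with $\mathcal E=0$ and $\|g_\varepsilon\|\le B:=3\sqrt{L/c}$.

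Take $n=\lceil2\tau m\rceil$ and $\mu_j=2\tau/n$. Then $\pi_j=1/2$, $p\ge1/16$, $V\le2$, and $\sqrt n\,\kappa L\to L^{1/4}/\sqrt{50}$. For large enough $L$, (15) shows that the risk truncated at $M=9$ is eventually at least $3.6>V$. The bound is therefore not attainable. Since $g_\varepsilon=O(n^{-1/2})$ on the support, $\hat\lambda=\lambda^0$ again satisfies (5). ∎

## C Proof of Proposition 4.1

Expanding the square shows that an admissible $\alpha$ satisfies $\|\alpha\|_2^2/4\le\mathbb E\|\varepsilon\alpha\|_*$. In the RKHS case the right side is at most $\|\alpha\|_2$, so $\beta\le16$.

In case 1, apply Dudley's bound to the probability measure with masses proportional to $\alpha_i^2$. It gives $\mathbb E\|\varepsilon\alpha\|_*\le C\|\alpha\|_2$, with $C$ proportional to the entropy integral, so $\beta<\infty$. A cube $[-\delta,\delta]^m$ has entropy at least $cm$ at radius $\delta/3$ under the uniform measure on its points. A finite entropy integral makes the uniform entropy $o(\delta^{-2})$, which gives Assumption 3.4.

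In case 2, suppose $\mathcal B\supset[-\delta,\delta]^m$ with $m>k$. Some $z\ne0$ is orthogonal to the $k$th approximating space, so $\delta\|z\|_1\le\|z\|_*\le w_k\|z\|_1$. Thus $d(\delta)\le k$ whenever $\delta>w_k$. Since $kw_k^2\to0$, Assumption 3.4 follows.

Now order an admissible $\alpha$ by decreasing magnitude. On the block of indices $2^l\le i<2^{l+1}$, use the approximating space of dimension $k_l=\lfloor2^l/8\rfloor$. Let $\Pi$ be the orthogonal projection onto the direct sum of these spaces. Then
$$\mathbb E\|\Pi(\varepsilon\alpha)\|_2^2\le\sum_lk_l\alpha_{2^l}^2\le\tfrac14\|\alpha\|_2^2,\qquad\max_{f\in\mathcal B}\|f-\Pi f\|_2^2\le\sum_l2^lw_{k_l}^2\le C\sum_kw_k^2 .$$
The triangle inequality gives
$$\sqrt{3/4}\,\|\alpha\|_2\le\sqrt{1/2}\,\|\alpha\|_2+C\Big(\sum_kw_k^2\Big)^{1/2},$$
so $\beta\le C\sum_kw_k^2<\infty$. ∎
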